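\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
\item[{\bf H\arabic{hypA}}]}{\end{itemize}}
\newcounter{hypS}
\newenvironment{hypS}{\refstepcounter{hypS}\begin{itemize}
\item[{\bf S\arabic{hypS}}]}{\end{itemize}}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
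\newcommand{\rmL}{\mathrm{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{D}}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}

\begin{document}

\title{Minimax exponents for online prediction in stationary Hidden Markov
Models with unbounded transition densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stationary hidden Markov model on an arbitrary state-space, such
that two consecutive states have a density $m$ with respect to the product of
their laws. We show that the tail of $m(X_0,X_1)$ determines, up to a factor
$T^{o(1)}$, the minimax loss of normalized log-likelihood in the online
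prediction of $T$ observations. The hidden kernel need not be mixing, smooth
or bounded. The observations either take finitely many values (set
$\gamma=1$), or have $\beta$-H\"older emission densities on $[0,1]^d$, bounded
away from zero (set $\gamma=2\beta/(2\beta+d)$). If the tail is bounded by a
nonincreasing function $w$ equal to $1$ on $[1,2]$, the rate is
\[
\sup_{r\geq 1}\; w(r)\,\min\{1,r^2w(r)/T\}^{\gamma}\;,
\]
and a single predictor attains it for all $w$. In particular, if the R\'enyi
information of order $\alpha\in(1,2]$ between consecutive states is at most
$\log\kappa$, with $4\leq\kappa\leq\sqrt T$, the rate is
$(\kappa^2/T)^{\min\{\gamma,(\alpha-1)/(3-\alpha)\}}$. The upper bound extends
to analytic emission densities with exponentially integrable observations,
which covers the linear Gaussian and stochastic volatility models. The
predictor is not computationally efficient.
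\end{abstract}

\section{Introduction}

Likelihood theory for Hidden Markov Models (HMM) on general state-spaces
often rests on the strong mixing condition: the transition density, with
respect to a finite measure, lies between two positive constants $\sigma_-$
and $\sigma_+$, see \cite{dmr}. Le Corff and Fort \cite{lf,lfsupp} use it to
study an online Expectation Maximization algorithm which restarts the filter
on successive blocks of observations. In a parametric exponential family, they
prove convergence to stationary points of the limiting log-likelihood, at the
rate $T^{-1/2}$ after averaging when the limit is a stable fixed point. Their
forgetting bounds \cite[Section~3]{lfsupp} involve the hidden chain only
through $\sigma_-/\sigma_+$, whatever the state-space. On the other hand, the
condition fails in two of their three examples, the linear Gaussian and the
stochastic volatility models.

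This raises the following question. When nothing is known about the hidden
chain, not even its state-space, which of its properties decides how fast an
online procedure can approach the log-likelihood of the true model?

When the chain has $K$ states, Han, Jiang and Wu \cite{hjw} show that mixing
plays no role. For a fixed alphabet, they obtain a loss of order
$K^2T^{-1}\log T$, with a matching lower bound when $T$ exceeds a power of
$K$, and they also treat general emission classes. Rates for nonparametric
emission densities are given in \cite{vernet,lehericy}, for finitely many
states and under mixing conditions. Sharan, Kakade, Liang and Valiant
\cite{sklv} replace $\log K$ by a Shannon information $\mathcal I$. They show
that a memory of length $\mathcal I/\varepsilon$ is enough for a loss
$\varepsilon$ (see \cite{short} for continuous states), but the corresponding
Markov approximation has a number of parameters exponential in
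$\mathcal I/\varepsilon$. To our knowledge, the minimax rates between these
parametric and logarithmic regimes have not been determined.

In this paper, the question is answered up to a factor $T^{o(1)}$, for
stationary and well specified models whose emissions have a finite alphabet or
H\"older densities bounded from below. Let $m$ be the transition density with
respect to the invariant law and let $w(r)$ bound $\PP(m(X_0,X_1)>r)$. If
$T^{-\gamma}$ is the rate for independent observations, the minimax loss is
\begin{equation}\label{eq:Psi}
\Psi_T(w)\eqdef\sup_{r\geq1}\;w(r)\left(1\wedge\frac{r^2w(r)}{T}\right)^{\gamma}\;.
\end{equation}
The formula can be read as follows. The transitions on which $m$ is of order
$r$ have probability about $w(r)$, and can imitate a chain with $N=rw(r)$
states. They can carry $N^2$ unknown emission laws, one for each pair of
states, which have to be learned from $Tw(r)$ observations. The main point is
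that no hidden chain is harder than this, although the filter may be infinite
dimensional and may not forget.

Under a bound on the R\'enyi information of order $\alpha\in(1,2]$,
\eqref{eq:Psi} has a phase transition. The exponent of independent
observations is attainable if and only if
$\alpha\geq(1+3\gamma)/(1+\gamma)$. Below this threshold the exponent is
$(\alpha-1)/(3-\alpha)$, and it no longer depends on the smoothness of the
emissions.

Several ingredients are classical. The law of $\log m(X_0,X_1)$ is an
information spectrum in the sense of \cite{hanverdu}. Predicting with a
mixture over a net is the method of \cite{yb}. We use the representation of
the likelihood by products of operators \cite{jaeger}, Ky Fan's inequality for
the singular values of a product \cite{fan}, the hyperbolic cross truncation
of sparse grids \cite{bg}, and the weighting of dyadic partitions
\cite{wst,ptw}. The lower bound relies on the inequality between redundancy
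and mutual information \cite{davisson} and on the usual hypercube of bumps
\cite{tsybakov}; a lazy hidden state is also used in \cite{hjw}. The new step
is a Hellinger covering of the laws of long blocks
(Proposition~\ref{prop:net}), in which the resolution of the emissions is
adapted to the local size of $m$.

The assumptions are given in Section~\ref{sec:assum} and the results in
Section~\ref{sec:rate}. Section~\ref{sec:general} contains general results on
HMM, from which the theorems are derived in Section~\ref{sec:proofs}.
Section~\ref{sec:appli} returns to the examples of \cite{lfsupp}.

\section{Assumptions and Model}\label{sec:assum}

Let $(\Yset,\mathcal Y,\mu)$ be a probability space. A \emph{model} $P$
consists of a probability space $(\Xset,\mathcal X,\pi)$ and of measurable
functions $m:\Xset^2\to\Rset_+$ and $g:\Xset\times\Yset\to\Rset_+$, where each
$g(x,\cdot)$ is a probability density with respect to $\mu$. The state-space
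may change from one model to another.

\begin{hypA}\label{H:chain}
For $\pi$-almost every $x$,
$\int m(x,x')\pi(\rmd x')=\int m(x',x)\pi(\rmd x')=1$.
\end{hypA}
The hidden process $\{X_t\}_{t\geq0}$ is the stationary Markov chain with
marginal law $\pi$ and kernel $m(x,x')\pi(\rmd x')$. It may be periodic or
reducible. Given this chain, the observations $Y_t$ are independent with
densities $g(X_t,\cdot)$. Hence $Y_{1:n}$ has the density
\[
p_n(y_{1:n})\eqdef\EE\left[\prod_{t=1}^n g(X_t,y_t)\right]
\]
with respect to $\mu^{\otimes n}$. One of the following two emission classes
is fixed.

\begin{hypA}\label{H:emis}
\begin{enumerate}[(a)]
\item\label{H:finite} $\Yset$ is finite with at least two elements, $\mu$ is
uniform and $g$ is arbitrary. Set $\gamma\eqdef1$.
\item\label{H:holder} $\Yset=[0,1]^d$, $\mu$ is the Lebesgue measure and, for
given $\beta>0$ and $B>1$, $\|g(x,\cdot)\|_{C^\beta}\leq B$ and
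$g(x,\cdot)\geq1/B$ for all $x$. Set $\gamma\eqdef2\beta/(2\beta+d)$.
\end{enumerate}
\end{hypA}
Here $\|\cdot\|_{C^\beta}$ is the H\"older norm, based on the derivatives of
order at most $\lceil\beta\rceil-1$, with $\|1\|_{C^\beta}=1$. No regularity
in $x$ is required. For real observations, H\ref{H:emis} will be replaced by
the next assumption.

\begin{hypA}\label{H:analytic}
$\Yset=\Rset$ and $\mu(\rmd y)=\frac12\rme^{-|y|}\rmd y$. For a given $B>1$,
$\EE[\rme^{|Y_1|/B}]\leq B$ and, for all $x$, the Lebesgue density of $Y_1$
given $X_1=x$ has a holomorphic extension to $\{|\mathrm{Im}\,y|<1/B\}$ with
modulus at most $B$. Set $\gamma\eqdef1$.
\end{hypA}

A \emph{profile} is a nonincreasing function $w:[1,\infty)\to[0,1]$ equal to
$1$ on $[1,2]$. A model \emph{has the profile} $w$ if
\[
\PP\left(m(X_0,X_1)>r\right)\leq w(r)\;,\qquad r\geq1\;.
\]
Let $\Pset(w)$ be the class of all models which satisfy
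H\ref{H:chain}-\ref{H:emis} and have the profile $w$. The quantity
$\Psi_T(w)$, given by \eqref{eq:Psi}, is nonincreasing in $T$ and lies in
$[T^{-\gamma},1]$.

A \emph{predictor} $q$ is a probability law on infinite sequences whose
marginals have densities $q_T$ with respect to $\mu^{\otimes T}$. Its loss,
and the minimax loss over a class $\Pset$, are
\[
\Loss_T(P,q)\eqdef\frac1T\,\KL(p_T\|q_T)
=\frac1T\,\EE\left[\log\frac{p_T(Y_{1:T})}{q_T(Y_{1:T})}\right]\;,\qquad
\Risk_T(\Pset)\eqdef\inf_q\sup_{P\in\Pset}\Loss_T(P,q)\;.
\]
By the chain rule, $\Loss_T(P,q)$ is the average over $t\leq T$ of the expected
divergence between the true law of $Y_t$ given $Y_{1:t-1}$ and the online
forecast $q(\cdot\,|Y_{1:t-1})$. Finally, set
\[
\LT\eqdef\exp\sqrt{\log T\,\log\log T}=T^{o(1)}\;,\qquad
\hel^2(p,p')\eqdef\int(\sqrt p-\sqrt{p'})^2\;.
\]
The distance $\hel$ is used for all nonnegative integrable functions. The
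constants $c,C>0$ may change from line to line.

\section{Rates of convergence}\label{sec:rate}

\begin{theorem}\label{th:main}
There exist constants $c,C,T_0$ and a predictor $q$, depending only on the
emission class in H\ref{H:emis}, such that for any $T\geq T_0$ and any profile
$w$,
\[
\frac{c}{(\log T)^2}\,\Psi_T(w)\;\leq\;\Risk_T(\Pset(w))\;\leq\;
\sup_{P\in\Pset(w)}\Loss_T(P,q)\;\leq\;\LT^{C}\,\Psi_T(w)\;.
\]
\end{theorem}

The predictor depends neither on the horizon nor on the profile. Since the
constants are uniform in $w$, the hidden chain may become more complex as $T$
grows.

The R\'enyi information of order $\alpha>1$ between consecutive states is
\[
\mathcal I_\alpha\eqdef\frac1{\alpha-1}\log\EE\left[m(X_0,X_1)^{\alpha-1}\right]\;.
\]
Let $\Pset_{\alpha,\kappa}$ be the class of all models which satisfy
H\ref{H:chain}-\ref{H:emis} and $\mathcal I_\alpha\leq\log\kappa$.

\begin{corollary}\label{cor:renyi}
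Let $\alpha\in(1,2]$ and
$\gamma_\alpha\eqdef\min\{\gamma,(\alpha-1)/(3-\alpha)\}$. There exists
$c_\alpha>0$ such that, for $T\geq T_0$ and $4\leq\kappa\leq\sqrt T$,
\[
\frac{c_\alpha}{(\log T)^2}\left(\frac{\kappa^2}T\right)^{\gamma_\alpha}
\leq\Risk_T(\Pset_{\alpha,\kappa})\leq
\LT^C\left(\frac{\kappa^2}T\right)^{\gamma_\alpha}\;.
\]
\end{corollary}

The transition occurs at $\alpha=2$ for a finite alphabet and at
$\alpha=2-d/(4\beta+d)$ for H\"older emissions. On both sides of it, the
effective sample size is $T/\kappa^2$.

\begin{theorem}\label{th:analytic}
There exist constants $C,T_0$ and a predictor $q$, depending only on $B$, such
that any model which satisfies H\ref{H:chain} and H\ref{H:analytic} and has
the profile $w$ satisfies $\Loss_T(P,q)\leq\LT^C\,\Psi_T(w)$ for $T\geq T_0$.
\end{theorem}

\begin{remark}\label{rem:scope}
\begin{enumerate}[(a)]
\item If the kernel has a density $f\leq\sigma_+$ with respect to a finite
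measure $\lambda$, then $m(x,x')=f(x,x')/\int\pi(\rmd u)f(u,x')$, so that
$\EE[m(X_0,X_1)]\leq\sigma_+\lambda(\Xset)$. The upper half of the strong
mixing condition is thus a particular case of a bound on $\mathcal I_2$.
\item The lower bounds are obtained with finite chains whose mixing time is
$O(\log T)$, see Section~\ref{sec:lower}. Assuming such a mixing time would
therefore change none of the exponents.
\item A bound on the Shannon information gives no polynomial rate.
Proposition~\ref{prop:lower} with $r=T$ and $v=\log2/\log T$ yields a minimax
loss of at least $c(\log T)^{-3}$ under $\EE[\log m(X_0,X_1)]\leq\log4$.
\item We do not determine the factor $T^{o(1)}$, and the upper bounds are not
informative when $\Psi_T(w)\geq\LT^{-C}$. The predictor is a mixture over very
large nets and is not a practical algorithm. The results concern the law of
the observations; $m$ and $g$ need not be identifiable.
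\end{enumerate}
\end{remark}

\section{General results on HMM}\label{sec:general}

Section~\ref{sec:restart} converts a Hellinger approximation on blocks into a
bound on the log-likelihood. Sections~\ref{sec:trunc} and~\ref{sec:net}
provide this approximation, and Section~\ref{sec:lower} gives the lower bound.
In Sections~\ref{sec:restart} to~\ref{sec:net}, $T=2^\Lambda$ for an integer
$\Lambda\geq1$.

\subsection{Restarting the filter on dyadic blocks}\label{sec:restart}

Let $k\leq T$ be a power of two. A \emph{block} is a dyadic subinterval $K$ of
$\{1,\dots,T\}$ of length $|K|\geq k$. If $|K|>k$, its halves are denoted by
$K'$ and $K''$. Write $p_K$ for $p_{|K|}(y_K)$. Given a model $P'$, define
probability densities on $\Yset^K$ by
\[
q_K\eqdef\tfrac12p'_K+\tfrac12\quad\text{if }|K|=k\;,\qquad
q_K\eqdef\tfrac12p'_K+\tfrac12q_{K'}q_{K''}\quad\text{if }|K|>k\;,
\]
and set $q^{P'}\eqdef q_{\{1,\dots,T\}}$. This is a mixture over partitions,
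in which the filter of $P'$ is restarted from its invariant law in each block.

\begin{proposition}\label{prop:restart}
Let $P$ satisfy H\ref{H:chain}, and let $\eta\geq1/T$ and $b\geq1$. Assume that
\begin{enumerate}[(i)]
\item $\hel^2(p_n,p'_n)\leq n\eta$ for $n=k,2k,4k,\dots,T$;
\item $\PP(m(X_0,X_1)>T)\leq\eta$;
\item $g(x,y)\leq G(y)$ for all $x,y$, where
$\EE[(\log G(Y_1)-b)_+]\leq1/T$.
\end{enumerate}
Then $\KL(p_T\|q^{P'})\leq C\Lambda(\Lambda+kb)\,T\eta$, where $C$ is a
numerical constant.
\end{proposition}

\begin{proof}
All densities are evaluated at the observations. Say that $K$ is \emph{bad} if
$p'_K<p_K/4$. On this event $p_K\leq4(\sqrt{p_K}-\sqrt{p'_K})^2$, so that
$\PP(K\text{ is bad})\leq4|K|\eta$. Set $\zeta_K\eqdef\log p_K$ if $|K|=k$ and
$\zeta_K\eqdef\log\{p_K/(p_{K'}p_{K''})\}$ otherwise. If $K$ is not bad, then
$\log(p_K/q_K)\leq\log8$. In all cases,
\[
\log\frac{p_K}{q_K}\leq\log2+\zeta_K+\log\frac{p_{K'}}{q_{K'}}
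+\log\frac{p_{K''}}{q_{K''}}\;,
\]
where the last two terms are absent if $|K|=k$. By induction on the length,
\begin{equation}\label{eq:unfold}
\log\frac{p_T}{q^{P'}}\leq\log8+\sum_K\1_{\{K\text{ is bad}\}}
\left\{\log16+(\zeta_K)_+\right\}\;.
\end{equation}

Let $W_K\eqdef\sum_{t\in K}(\log G(Y_t)-b)_+$. By (iii),
$\log p_K\leq|K|b+W_K$ and $\EE[W_K]\leq|K|/T$. This bounds $\zeta_K$ when
$|K|=k$.

Let $|K|>k$, and let $s$ be the last element of $K'$. Write
$p_K=p_K^{\leq}+p_K^{>}$, by restricting the expectation which defines $p_K$
to the event $\{m(X_s,X_{s+1})\leq T\}$ and to its complement. Replacing the
factor $m(x_s,x_{s+1})$ by $T$ gives $p_K^\leq\leq Tp_{K'}p_{K''}$, and
$\int p_K^>\leq\eta$ by (ii). Hence the event $\{p_K^>>p_K/2\}$ has
probability at most $2\eta$, and $\zeta_K\leq\log(2T)$ outside it. On this
event we use
\[
(\zeta_K)_+\leq|K|b+2\log T+W_K+\Big(\log\frac1{Tp_{K'}}\Big)_+
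+\Big(\log\frac1{Tp_{K''}}\Big)_+\;.
\]
Since $\mu$ is a probability measure, $\PP(p_{K'}<u)\leq u$ for all $u>0$.
Each of the last two terms thus has expectation at most $1/T$.

Therefore, the term of index $K$ in \eqref{eq:unfold} has expectation at most
\[
4|K|\eta\left\{\log(32T)+kb\right\}+2\eta\left(|K|b+2\log T\right)
+\frac{|K|+2}T\leq C|K|\eta(\Lambda+kb)\;.
\]
The claim follows from $\sum_K|K|\leq(\Lambda+1)T$.
\end{proof}

\subsection{Truncated products}\label{sec:trunc}

The emission densities will be expanded by resolution, and the total
resolution of neighbouring observations will be limited. The next lemma shows
that the resulting errors add up in the quadratic sense. Let $A\geq1$ and
$\beta>0$. For $j\in\Nset^k$, where $\Nset=\{0,1,\dots\}$, let $|j|$ be the
sum of the coordinates and set
\[
\lambda(j)\eqdef A^k2^{-\beta|j|}\;,\qquad S\eqdef\sum_j\lambda(j)\;,\qquad
\tau(J)\eqdef\sum_{|j|+|j'|>J}\lambda(j)\lambda(j')\;.
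\]

\begin{lemma}\label{lem:trunc}
Let $\{\xi_l(j)\}_{j\in\Nset^k}$, $1\leq l\leq L$, be independent families of
random variables such that
\[
|\xi_l(j)|\leq\lambda(j)\;,\qquad\sum_j\xi_l(j)=1\;,\qquad
\EE[\xi_l(j)]=\1_{\{j=0\}}\;.
\]
Let $J_1,\dots,J_{L+1}\in\Nset$. For $u\in\Nset$, define
$\psi_0(u)\eqdef\1_{\{u\leq J_1\}}$ and
\[
\psi_l(u)\eqdef\sum_{j:\,|j|+u\leq J_{l+1}}\xi_l(j)\,\psi_{l-1}(|j|)\;.
\]
If $\sigma^2\eqdef64S^2\sum_{l=1}^{L+1}\tau(J_l)^2\leq1$, then for all
$l\leq L$ and $u\in\Nset$,
\[
\|\psi_l(0)-1\|_2\leq\sigma\;,\qquad\|\psi_l(u)\|_2\leq4S\;.
\]
\end{lemma}

Note that $\psi_L(0)$ is the sum of $\prod_l\xi_l(j^{(l)})$ over the sequences
such that $|j^{(l-1)}|+|j^{(l)}|\leq J_l$ for $1\leq l\leq L+1$, with
$j^{(0)}=j^{(L+1)}=0$.

\begin{proof}
Set $\varphi_l\eqdef\psi_l(0)$. By independence and the condition on the
means, $\{\varphi_l\}$ is a martingale with $\varphi_0=1$. Both bounds hold
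for $l=0$. Assume that they hold up to $l-1$, so that
$\|\varphi_{l-1}\|_2\leq2$. We claim that
\begin{equation}\label{eq:Xi}
\sum_j\lambda(j)\,\|\psi_{l-1}(|j|)-\varphi_{l-1}\|_2\leq4S\,\tau(J_l)\;.
\end{equation}
For $l=1$, the sum is $\sum_{|j|>J_1}\lambda(j)$, which is at most $\tau(J_1)$
since $\lambda(0)\geq1$. For $l\geq2$, the claim follows from the induction
hypothesis and from
\[
\varphi_{l-1}-\psi_{l-1}(u)=\sum_{j':\,|j'|\leq J_l<|j'|+u}
\xi_{l-1}(j')\,\psi_{l-2}(|j'|)\;.
\]
Since $\tau(J_l)\leq1/8$, \eqref{eq:Xi} gives
$\|\psi_l(u)\|_2\leq S\|\varphi_{l-1}\|_2+4S\tau(J_l)\leq4S$. Moreover,
\[
\varphi_l-\varphi_{l-1}=\sum_{|j|\leq J_{l+1}}\xi_l(j)
\left\{\psi_{l-1}(|j|)-\varphi_{l-1}\right\}
-\varphi_{l-1}\sum_{|j|>J_{l+1}}\xi_l(j)\;,
\]
whence $\|\varphi_l-\varphi_{l-1}\|_2\leq4S\{\tau(J_l)+\tau(J_{l+1})\}$. The
same bound holds for the earlier increments. As they are orthogonal,
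$\|\varphi_l-1\|_2^2\leq\sigma^2$.
\end{proof}

\subsection{Covering the laws of long blocks}\label{sec:net}

Fix $A\geq1$, $\beta>0$, $d\geq0$ and $D\geq1$, and set
$\gamma=2\beta/(2\beta+d)$. Fix also, for $j\in\Nset$, a family
$\mathcal E_j$ of at most $D2^{dj}$ functions on $\Yset$, each with
$\rmL^1(\mu)$ norm at most $A$. These families are regarded as disjoint, and
the elements of $\mathcal E_j$ are said to have \emph{resolution} $j$.

\begin{hypS}\label{S:exp}
$g=\sum_{j\geq0}g_j$, where $g_j(x,y)=\sum_{e\in\mathcal E_j}c_e(x)e(y)$ for
measurable functions $c_e:\Xset\to[-1,1]$, and
\[
|g_j|\leq A2^{-\beta j}g\;,\qquad\int g_j(x,y)\mu(\rmd y)=\1_{\{j=0\}}\;.
\]
\end{hypS}
From now on, $k$ is the power of two such that
$\sqrt{\Lambda/\log\Lambda}\leq k<2\sqrt{\Lambda/\log\Lambda}$. Then both
$\Lambda^k$ and $T^{1/k}$ are at most $\LT^C$.

\begin{proposition}\label{prop:net}
There exist $C$ and $T_0$, depending only on $A,\beta,d$, with the following
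property. Let $T=2^\Lambda\geq T_0$, $D\leq\Lambda^3$ and
$\varepsilon\in[1/T,1]$. Let $\mathcal M$ be the class of models which satisfy
H\ref{H:chain} and S\ref{S:exp} and have a profile $w$ such that
$\Psi_T(w)\leq\varepsilon$. Then $\mathcal M$ contains a family $\mathcal N$
of at most $\exp(\varepsilon T\LT^C)$ models such that, for any
$P\in\mathcal M$, some $P'\in\mathcal N$ satisfies
\[
\hel^2(p_n,p'_n)\leq100\Lambda\,n\varepsilon\qquad
\text{for all multiples $n\leq T$ of $k$.}
\]
\end{proposition}

\begin{proof}
The threshold $T_0$ is taken large enough for the bounds below, and so that
$k\geq4$.

\medskip\noindent\emph{Step 1: levels of the transitions.} Set
\[
a\eqdef\frac{2\gamma}{1+\gamma}=\frac{4\beta}{4\beta+d}\in(0,1]\;,\qquad
R\eqdef\sqrt{T/\varepsilon}\;,\qquad I\eqdef\lceil\log_2R\rceil\leq\Lambda\;.
\]
For each $r$, the inequality $\Psi_T(w)\leq\varepsilon$ gives either
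$w(r)\leq\varepsilon$ or $w(r)^{1+\gamma}\leq\varepsilon(T/r^2)^\gamma$. In
both cases,
\begin{equation}\label{eq:envelope}
w(r)\leq\varepsilon(R/r)^a\;,\qquad1\leq r\leq R\;.
\end{equation}
The \emph{level} of $(x,x')$ is the least $i\in\Nset$ such that
$m(x,x')\leq2^i$. Let $Z_t$ be the level of $(X_{t-1},X_t)$. By
\eqref{eq:envelope}, and since $1=w(1)\leq\varepsilon R^a$,
\begin{equation}\label{eq:levels}
\PP(Z_t>I)\leq\varepsilon\;,\qquad
\PP(Z_t=i)\leq2\varepsilon\,2^{a(I-i)}\quad(0\leq i\leq I)\;.
\end{equation}
For $i\leq I$, let $m_i$ be the restriction of $m$ to the pairs of level $i$,
and $\sM_if(x)\eqdef\int m_i(x,x')f(x')\pi(\rmd x')$. By H\ref{H:chain} and
the Schur test, $\sM_i$ is a contraction of $\rmL^2(\pi)$. Its norm from
$\rmL^1(\pi)$ to $\rmL^\infty(\pi)$ is at most $2^i\leq T$. Its
Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\|\sM_i\|_{\mathrm{HS}}^2\leq2^i\,\PP(Z_1=i)\leq
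N_i\eqdef2\varepsilon\,2^I\,2^{-(1-a)(I-i)}\;,
\end{equation}
and $2\leq N_0\leq\dots\leq N_I\leq2T$.

\medskip\noindent\emph{Step 2: truncation.} Let $J(i)$ be the least
$J\in\Nset$ such that $64S^2\tau(J)^2\leq2^{-a(I-i)}$. Since
$S=A^k(1-2^{-\beta})^{-k}$ and
\[
\tau(J)\leq A^{2k}\,2^{-\beta(1-1/\Lambda)J}\,(1-2^{-\beta/\Lambda})^{-2k}\;,
\]
and since $I\leq\Lambda$, we have
\begin{equation}\label{eq:J}
J(i)\leq\frac{a(I-i)}{2\beta}+Ck\log\Lambda\leq C\Lambda\;.
\end{equation}

Let $n=Lk\leq T$. Divide $\{1,\dots,n\}$ into consecutive \emph{cells}
$1,\dots,L$ of length $k$, and add empty cells $0$ and $L+1$. For
$z\in\{0,\dots,I\}^n$ and $1\leq l\leq L+1$, let $i_l$ be the largest $z_t$ in
the cells $l-1$ and $l$, and set $J_l(z)\eqdef J(i_l)$. Let $\mathcal A(z)$ be
the set of $j\in\Nset^n$ such that, for each $l$, the sum of the $j_t$ over
the cells $l-1$ and $l$ is at most $J_l(z)$. Say that a sequence of levels $z$
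is \emph{good} if it belongs to $\{0,\dots,I\}^n$ and
\[
\chi(z)\eqdef2\sum_{t=1}^n2^{-a(I-z_t)}\leq1\;.
\]
These notions do not depend on the model. Each cell belongs to two pairs of
consecutive cells, so that $64S^2\sum_l\tau(J_l(z))^2\leq\chi(z)$. Thus
Lemma~\ref{lem:trunc} can be used with the thresholds $J_l(z)$ whenever $z$ is
good. With $Z=Z_{1:n}$, \eqref{eq:levels} and the Markov inequality give
\begin{equation}\label{eq:good}
\EE\left[\chi(Z)\1_{\{\max_tZ_t\leq I\}}\right]\leq4(I+1)n\varepsilon\;,\qquad
\PP(Z\text{ is not good})\leq5(I+1)n\varepsilon\;.
\end{equation}
Define
\begin{align*}
\bar p_n(y)&\eqdef\EE\Big[\1_{\{Z\text{ good}\}}\prod_{t=1}^ng(X_t,y_t)\Big]\;,\\
\tilde p_n(y)&\eqdef\EE\Big[\1_{\{Z\text{ good}\}}\sum_{j\in\mathcal A(Z)}
\prod_{t=1}^ng_{j_t}(X_t,y_t)\Big]\;.
\end{align*}
The function $\tilde p_n$ may take negative values. Given the hidden path, the
variables
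\[
\xi_l(j)\eqdef\prod_{t\in\text{cell }l}\frac{g_{j_t}(X_t,Y_t)}{g(X_t,Y_t)}
\]
satisfy the assumptions of Lemma~\ref{lem:trunc}, by S\ref{S:exp}. Note that
all the $g_j$ vanish where $g$ does. By the inequality
$(\sqrt u-\sqrt{v_+})^2\leq(u-v)^2/u$, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:trunc},
\[
\hel^2(\bar p_n,(\tilde p_n)_+)\leq
\int_{\bar p_n>0}\frac{(\tilde p_n-\bar p_n)^2}{\bar p_n}
\leq\EE\left[\1_{\{Z\text{ good}\}}(\psi_L(0)-1)^2\right]
\leq\EE\left[\1_{\{Z\text{ good}\}}\chi(Z)\right]\;.
\]
In addition, $\hel^2(p_n,\bar p_n)\leq\int(p_n-\bar p_n)=\PP(Z\text{ is not
good})$. By \eqref{eq:good},
\begin{equation}\label{eq:approx}
\hel(p_n,(\tilde p_n)_+)\leq(2+\sqrt5)\sqrt{(\Lambda+1)n\varepsilon}\;.
\end{equation}

\medskip\noindent\emph{Step 3: factorization on a cell.} A \emph{word} is a
sequence $\omega=((z_t,e_t))_{t\leq k}$ with $z_t\in\{0,\dots,I\}$ and
$e_t\in\bigcup_j\mathcal E_j$. Let $i(\omega)\eqdef\max_tz_t$, let $|\omega|$
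be the sum of the resolutions of the $e_t$, and set
\[
e_\omega\eqdef e_1\otimes\dots\otimes e_k\;,\qquad
\sF_\omega\eqdef(\sM_{z_1}\sC_{e_1})\cdots(\sM_{z_k}\sC_{e_k})\;,
\]
where $\sC_e$ is the multiplication by $c_e$. Define $\delta$ by
$\delta^{k-2}=T^{-10}$, so that $1/\delta\leq\LT^C$, and set
$\rho_\omega\eqdef k\lceil N_{i(\omega)}\delta^{-2}\rceil\leq T^2$.

By \eqref{eq:HS}, each factor $\sM_{z_t}\sC_{e_t}$ is the sum of an operator
of rank at most $\lceil N_{i(\omega)}\delta^{-2}\rceil$ and of a remainder of
norm at most $\delta$ on $\rmL^2(\pi)$. By telescoping, the product of the
$k-2$ inner factors of $\sF_\omega$ differs from the product of their
remainders by an operator of rank at most $\rho_\omega$. This inner product is
therefore a contraction whose singular value of index $\rho_\omega+1$ is at
most $T^{-10}$. Truncate its singular value decomposition, and restore the
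first and last factors, which map $\rmL^1(\pi)$ to $\rmL^\infty(\pi)$ with
norm at most $T$. This gives
$\sF_\omega=\sU_\omega\sV_\omega+\sE_\omega$ with
\begin{equation}\label{eq:factor}
\|\sU_\omega\|_{\Rset^{\rho_\omega}\to\rmL^\infty}\leq T\;,\qquad
\|\sV_\omega\|_{\rmL^1\to\Rset^{\rho_\omega}}\leq T\;,\qquad
\|\sE_\omega\|_{\rmL^1\to\rmL^\infty}\leq T^{-8}\;,
\end{equation}
where $\Rset^{\rho_\omega}$ has the Euclidean norm. One such factorization is
fixed for each model and each word.

We add two boundary words $\triangleleft$ and $\triangleright$, for which
$i(\omega)=|\omega|=0$, $\rho_\omega=1$, $e_\omega=1$ and $\sE_\omega=0$.
The operator $\sF_\triangleleft=\sV_\triangleleft$ is the integral with
respect to $\pi$, the operator $\sF_\triangleright=\sU_\triangleright$ maps a
number to the constant function, and $\sU_\triangleleft$ and
$\sV_\triangleright$ are the identity of $\Rset$. A pair of words
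$(\omega,\omega')$, where $\omega$ may be $\triangleleft$ and $\omega'$ may be
$\triangleright$, is \emph{admissible} if
$|\omega|+|\omega'|\leq J(i(\omega)\vee i(\omega'))$. Expanding each $g_j$
yields
\begin{equation}\label{eq:words}
\tilde p_n=\sum\left(\sF_{\omega_0}\sF_{\omega_1}\cdots\sF_{\omega_{L+1}}\right)
e_{\omega_1}\otimes\dots\otimes e_{\omega_L}\;.
\end{equation}
Here $\omega_0=\triangleleft$, $\omega_{L+1}=\triangleright$, and the finite
sum runs over the sequences whose levels form a good $z$ and whose consecutive
pairs are all admissible.

\medskip\noindent\emph{Step 4: the net.} The \emph{coordinates} of a model are
the entries of the matrices
$\Gamma_{\omega,\omega'}\eqdef\sV_\omega\sU_{\omega'}$, for all admissible
pairs. They do not depend on $n$ and lie in $[-T^2,T^2]$. By \eqref{eq:J} and
the identity $ad/(2\beta)=2(1-a)$, the number of admissible pairs with
$i(\omega)\vee i(\omega')=i$ is at most
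\[
4\left\{(\Lambda+1)(J(i)+1)D\right\}^{2k}2^{dJ(i)}\leq\LT^C\,4^{(1-a)(I-i)}\;.
\]
In particular, there are at most $T^3$ admissible pairs in all. The matrix of
such a pair has at most $\LT^CN_i^2$ entries. By \eqref{eq:HS}, the powers of
$2^{I-i}$ cancel, and the number of coordinates is at most
\[
\LT^C\sum_{i=0}^I4^{(1-a)(I-i)}N_i^2=\LT^C\,4(I+1)\,\varepsilon^24^I
\leq\LT^C\,16(\Lambda+1)\,\varepsilon T\;.
\]
Round each coordinate down to a multiple of $T^{-10}$. Let $\mathcal N$
contain one model of $\mathcal M$ for each rounded vector which occurs. Its
cardinality is as stated, after increasing $C$. Let $P\in\mathcal M$ and let
$P'\in\mathcal N$ have the same rounded vector. Primes on operators refer to
$P'$. Since $\rho_\omega\leq T^2$, for each admissible pair,
\begin{equation}\label{eq:close}
\|\Gamma_{\omega,\omega'}-\Gamma'_{\omega,\omega'}\|\leq T^{-8}\;.
\end{equation}

\medskip\noindent\emph{Step 5: comparison of $P$ and $P'$.} The two models
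have different state-spaces, but the spaces $\Rset^{\rho_\omega}$ are common.
For a sequence of words in \eqref{eq:words} and $0\leq l\leq L+1$, we may thus
define
\[
H_l\eqdef\sF_{\omega_0}\cdots\sF_{\omega_{l-1}}\,\sU_{\omega_l}\sV'_{\omega_l}\,
\sF'_{\omega_{l+1}}\cdots\sF'_{\omega_{L+1}}\;.
\]
The coefficient in \eqref{eq:words} is $H_{L+1}$ for $P$ and $H_0$ for $P'$.
For $0\leq l\leq L$,
\[
H_{l+1}-H_l=\sF_{\omega_0}\cdots\sF_{\omega_{l-1}}\,
\Delta_{\omega_l,\omega_{l+1}}\,\sF'_{\omega_{l+2}}\cdots\sF'_{\omega_{L+1}}\;,
\]
where
\[
\Delta_{\omega,\omega'}\eqdef
\sU_\omega(\Gamma_{\omega,\omega'}-\Gamma'_{\omega,\omega'})\sV'_{\omega'}
+\sE_\omega\sU_{\omega'}\sV'_{\omega'}-\sU_\omega\sV'_\omega\sE'_{\omega'}\;.
\]
By \eqref{eq:factor} and \eqref{eq:close}, $\Delta_{\omega,\omega'}$ has norm
at most $3T^{-6}$ from $\rmL^1(\pi')$ to $\rmL^\infty(\pi)$. For a boundary
word, the corresponding space is $\Rset$.

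The sums over the other cells must be carried out before absolute values are
taken. Fix $l$, a good $z$ and the words $\omega_l,\omega_{l+1}$. The
remaining constraints then bear separately on the cells to the left and on the
cells to the right. If $l\geq1$, set $s\eqdef(l-1)k$. Multiply
$\sF_{\omega_0}\cdots\sF_{\omega_{l-1}}$ by
$e_{\omega_1}\otimes\dots\otimes e_{\omega_{l-1}}(y_{1:s})$ and sum over the
allowed words with levels $z_{1:s}$. The result is the linear form
\[
f\mapsto\EE\Big[\1_{\{Z_{1:s}=z_{1:s}\}}\,f(X_s)\sum_{j_{1:s}}
\prod_{t=1}^sg_{j_t}(X_t,y_t)\Big]\;,
\]
where the sum is subject to the constraints which define
$\psi_{l-1}(|\omega_l|)$ for the thresholds $J_1(z),\dots,J_l(z)$. By
Lemma~\ref{lem:trunc}, applied given the hidden path, the norm of this form on
$\rmL^\infty(\pi)$ has an integral in $y_{1:s}$ at most
\[
\EE\left[\1_{\{Z_{1:s}=z_{1:s}\}}\,\big|\psi_{l-1}(|\omega_l|)\big|\right]
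\leq4S\,\PP(Z_{1:s}=z_{1:s})\;.
\]
If $l<L$, set $s'\eqdef(l+1)k$. The sum over the cells to the right is the
function
\[
x\mapsto\EE'\Big[\1_{\{Z_{s'+1:n}=z_{s'+1:n}\}}\sum_{j_{s'+1:n}}
\prod_{t=s'+1}^ng'_{j_t}(X_t,y_t)\,\Big|\,X_{s'}=x\Big]\;.
\]
By Lemma~\ref{lem:trunc} with the cells in reverse order, its $\rmL^1(\pi')$
norm has an integral in $y_{s'+1:n}$ at most
$4S\,\PP'(Z_{s'+1:n}=z_{s'+1:n})$. When $l=0$ or $l=L$, the missing factor is
the number $1$.

Now sum over $z$ and over $\omega_l,\omega_{l+1}$. The probabilities of the
left levels have a sum at most $1$, and so have those of the right levels.
There are at most $T^3$ admissible pairs, and
$\|e_{\omega_l}\otimes e_{\omega_{l+1}}\|_1\leq A^{2k}$. Summing finally over
$l$, we get
\[
\|\tilde p_n-\tilde p'_n\|_1\leq(L+1)\,T^3\,A^{2k}(4S)^2\,3T^{-6}\leq1/T\;.
\]
Hence $\hel^2((\tilde p_n)_+,(\tilde p'_n)_+)\leq\varepsilon$. Using
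\eqref{eq:approx} for $P$ and for $P'$, we obtain
$\hel^2(p_n,p'_n)\leq(5+2\sqrt5)^2(\Lambda+1)n\varepsilon
\leq100\Lambda n\varepsilon$.
\end{proof}

\subsection{A least favourable family}\label{sec:lower}

For $r\geq2$ and $v\in(0,1]$, let $\mathcal Q_{r,v}$ be the class of finite
state-space models which satisfy H\ref{H:chain}-\ref{H:emis}, $m\leq r$ and
$\PP(m(X_0,X_1)>2)\leq v$.

\begin{proposition}\label{prop:lower}
There exist $c$ and $T_0$, depending only on the emission class, such that for
all integers $T\geq T_0$, all $r\geq2$ and all $v\in(0,1]$,
\[
\Risk_T(\mathcal Q_{r,v})\geq\frac c{(\log T)^2}\;v
\left(1\wedge\frac{r^2v}T\right)^\gamma\;.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction.} Suppose that a subfamily of $\mathcal Q_{r,v}$ is
indexed by $\theta\in\{-1,1\}^M$, and that each coordinate of $\theta$ can be
estimated from $Y_{1:T}$ with error probability at most $1/5$. Let $\theta$ be
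uniform and let $\mathrm I$ denote the mutual information. For any predictor,
the average of $\KL(p_T\|q_T)$ over $\theta$ is at least
$\mathrm I(\theta;Y_{1:T})$. By the independence of the coordinates and Fano's
inequality,
\begin{equation}\label{eq:fano}
T\,\Risk_T(\mathcal Q_{r,v})\geq\mathrm I(\theta;Y_{1:T})
\geq\sum_{i=1}^M\mathrm I(\theta_i;Y_{1:T})\geq cM\;.
\end{equation}

\medskip\noindent\emph{Step 2: emission densities.} The emission class has the
following two properties, for some constants $c_0>0$ and $n_0$.
\begin{enumerate}[(a)]
\item It contains the constant $1$ and two densities $f_+,f_-$, and there is a
function $s:\Yset\to[-1,1]$ with $\int s\,\rmd\mu=0$ and
$\int sf_\pm\,\rmd\mu=\pm c_0$.
\item For $n\geq n_0$, it contains a family
$\{f_\vartheta;\vartheta\in\{-1,1\}^{M_n}\}$ with $M_n\geq cn^{1-\gamma}$,
such that each coordinate of $\vartheta$ can be estimated from $n$ independent
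draws with error probability at most $1/20$.
\end{enumerate}
Under H\ref{H:emis}\eqref{H:finite}, let $f_+$ and $f_-$ be the densities of
the point masses at two letters, let $s$ be $\pm1$ at these letters and $0$
elsewhere, and take $M_n=1$.

Under H\ref{H:emis}\eqref{H:holder}, let $s\neq0$ be smooth with compact
support in $(0,1)^d$, with $|s|\leq1$ and $\int s=0$. Divide $[0,1]^d$ into
$M_n=Q^d$ cubes of side $1/Q$, and let $s_i$ be the copy of $s$ rescaled to
the $i$-th cube. For a small constant $c_1$, the densities
$f_\pm=1\pm c_1s$ and $f_\vartheta=1+c_1Q^{-\beta}\sum_i\vartheta_is_i$ belong
to the class and are at most $2$. The sum of $s_i$ over $n$ draws has mean
$\vartheta_inc_1Q^{-\beta-d}\|s\|_2^2$ and variance at most
$2nQ^{-d}\|s\|_2^2$. By the Chebyshev inequality, its sign is a suitable
estimator if $Q=\lfloor(c_2n)^{1/(2\beta+d)}\rfloor$ with $c_2$ small enough.

Applying (b) with $n=T$ to the models with a single state, for which $m=1$,
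\eqref{eq:fano} gives
\begin{equation}\label{eq:iid}
\Risk_T(\mathcal Q_{r,v})\geq cT^{-\gamma}\;.
\end{equation}

\medskip\noindent\emph{Step 3: the hidden chain.} For large constants $C_1$
and $C_2$, set
\[
\ell\eqdef\lceil C_1\log T\rceil\;,\qquad\nu\eqdef\frac v{10(2\ell+1)}\;,\qquad
N\eqdef\left\lfloor\frac{r\nu}2\wedge\sqrt{\frac{\nu T}{C_2}}\right\rfloor\;.
\]
As $1+\gamma\leq2$, it is enough to prove that
\begin{equation}\label{eq:goal}
\Risk_T(\mathcal Q_{r,v})\geq c\,\nu\left(1\wedge r^2\nu/T\right)^\gamma\;.
\end{equation}
If $N=0$, then $r\nu<2$ or $\nu<C_2/T$. In both cases
$\nu(1\wedge r^2\nu/T)^\gamma\leq CT^{-\gamma}$, and \eqref{eq:goal} follows
from \eqref{eq:iid}. Assume that $N\geq1$ and set
$n\eqdef\lceil\nu T/(10N^2)\rceil$, which is at least $n_0$ if $C_2$ is large.

The chain has an idle state $0$, with emission density $1$. From $0$, it stays
at $0$ with probability $1-\nu$. Otherwise it makes an excursion of length
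$2\ell+1$, and then returns to $0$. During an excursion,
\begin{itemize}
\item it draws $u$ uniformly in $\{1,\dots,N\}$ and visits the states
$(u,t,\mathrm{in})$, $t=1,\dots,\ell$;
\item it draws $u'$ uniformly in $\{1,\dots,N\}$ and visits once the
\emph{bridge} state $(u,u')$;
\item it visits the states $(u',t,\mathrm{out})$, $t=1,\dots,\ell$.
\end{itemize}
The invariant law gives the mass $\pi_0=(1+v/10)^{-1}\geq1/2$ to $0$. It
spreads a mass $\pi_0\nu$ uniformly over each of the $2\ell+1$ stages of an
excursion. Hence $m\leq1/\pi_0\leq2$ on the transitions from or to $0$, and
$m=N/(\pi_0\nu)\leq r$ on all the other possible transitions. The latter have
total probability at most $2\ell\nu\leq v$. The model thus belongs to
$\mathcal Q_{r,v}$. From any state, the chain is at $0$ after $2\ell+1$ steps
with probability at least $(1-\nu)^{2\ell+1}\geq9/10$, which justifies
Remark~\ref{rem:scope}(b).

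The bridge $(u,u')$ has the emission density $f_{\theta(u,u')}$, with
$\theta(u,u')\in\{-1,1\}^{M_n}$. To each of the $2N$ labels $(u,\mathrm{in})$
and $(u,\mathrm{out})$ we attach a codeword in $\{-1,1\}^\ell$. The $t$-th
state with this label emits from $f_+$ or $f_-$, according to the $t$-th sign
of the codeword. With the codewords extended by zeros, we require that the
scalar product of any two of them, at any relative shift, be at most $\ell/8$
in absolute value, except for a codeword with itself at shift $0$. For
independent uniform codewords, each such product is a sum of at most $\ell$
independent signs. By the Hoeffding inequality, the requirement fails with
probability at most $16N^2\ell\,\rme^{-\ell/128}$. Since $N^2\leq T$, suitable
codewords exist if $C_1$ is large.

\medskip\noindent\emph{Step 4: estimation of $\theta$.} For each codeword and
each window of $\ell$ consecutive times in $\{1,\dots,T\}$, form the scalar
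product of the codeword with the $s(Y_t)$ in the window. Given the hidden
path, its mean is $c_0\ell$ if this codeword is emitted exactly in this
window. Otherwise the mean is at most $c_0\ell/4+1\leq3c_0\ell/8$, because the
window meets at most two emitted codewords and one bridge. Compare each
product with $c_0\ell/2$. By the Hoeffding inequality, the probability that
one of these tests fails is at most $2NT\rme^{-c_0^2\ell/128}\leq1/20$. If
none fails, we know the position and the pair $(u,u')$ of every excursion
contained in $\{1,\dots,T\}$.

Fix $(u,u')$, and consider the first $\lfloor T/4\rfloor$ visits to $0$ at
times $t\geq1$. The first of them occurs by time $2\ell+2\leq T/4$. The
excursions started from these visits have an expected total length at most
$T/40$. With probability at least $19/20$, this length is at most $T/2$, and
they all end by time $T$. The number of those with the pair $(u,u')$ is
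binomial, with mean at least $\nu T/(5N^2)\geq C_2/5$. By the Chebyshev
inequality, it is at least $n$ with probability at least $19/20$.

In the infinite sequence, the bridge observations of the first $n$ excursions
with the pair $(u,u')$ which begin at a time $t\geq1$ are independent with
density $f_{\theta(u,u')}$. We have shown that they can be extracted from
$Y_{1:T}$ with probability at least $17/20$. By (b), each coordinate of
$\theta$ can then be estimated with error probability at most $1/5$. By
\eqref{eq:fano},
\[
T\,\Risk_T(\mathcal Q_{r,v})\geq cN^2n^{1-\gamma}
\geq c\,\nu T\left(\frac{N^2}{\nu T}\right)^\gamma\;.
\]
Since $N^2\geq c(r^2\nu^2\wedge\nu T)$, this is \eqref{eq:goal}.
\end{proof}

\section{Detailed proofs}\label{sec:proofs}

We use Auerbach's lemma: a finite dimensional normed space has a basis of unit
vectors whose coordinate functionals have norm $1$. Suppose that, for all $x$,
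$g_j(x,\cdot)$ lies in a fixed subspace of $\rmL^1(\mu)$ of dimension at most
$D2^{dj}$ and has norm at most $A$. Then $A$ times an Auerbach basis of this
subspace is a family $\mathcal E_j$ for which $|c_e|\leq1$.

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Lower bound.} If $r\geq2$ and $w(r)>0$, then
$\mathcal Q_{r,w(r)}\subset\Pset(w)$, because $w$ is nonincreasing and equals
$1$ on $[1,2]$. The supremum in \eqref{eq:Psi} may be restricted to $r\geq2$.
The bound follows from Proposition~\ref{prop:lower}.

\medskip\noindent\emph{Upper bound.} We first check S\ref{S:exp}. Under
H\ref{H:emis}\eqref{H:finite}, take $g_0=g$, $g_j=0$ for $j\geq1$, $d=0$,
$A=\beta=1$ and $D=|\Yset|$. Under H\ref{H:emis}\eqref{H:holder}, let $\Pi_j$
be the orthogonal projection of $\rmL^2(\mu)$ onto the piecewise polynomials
of degree at most $\lceil\beta\rceil-1$ on the dyadic cubes of side $2^{-j}$.
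By scaling, its norm on $\rmL^\infty$ does not depend on $j$. The Taylor
formula then gives
$\|g(x,\cdot)-\Pi_jg(x,\cdot)\|_\infty\leq CB2^{-\beta j}$. Set $g_0=\Pi_0g$
and $g_j=(\Pi_j-\Pi_{j-1})g$. The projections preserve integrals and
$g\geq1/B$, so that S\ref{S:exp} holds with $A=CB^2$ and a constant $D$.

For each large integer $\Lambda$, say $\Lambda>\Lambda_0$, and each
$\varepsilon\in\{1,1/2,\dots,2^{-\Lambda}\}$, let $\mathcal N$ be given by
Proposition~\ref{prop:net}. Let $q^{\Lambda,\varepsilon}$ be the law under
which the first $2^\Lambda$ observations have the density
$|\mathcal N|^{-1}\sum_{P'\in\mathcal N}q^{P'}$, and the later ones are
independent with law $\mu$. If $\mathcal N$ is empty, the density $1$ is used.
The predictor is
\begin{equation}\label{eq:predictor}
q\eqdef\sum_{\Lambda>\Lambda_0}\frac{2^{\Lambda_0-\Lambda}}{\Lambda+1}
\sum_\varepsilon q^{\Lambda,\varepsilon}\;.
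\end{equation}

Since $\KL(p_T\|q_T)$ is nondecreasing in $T$ and $\Psi_T(w)$ is
nonincreasing, we may replace $T$ by the next power of two, at the cost of a
larger $C$. Let then $T=2^\Lambda$ and $P\in\Pset(w)$, and choose
$\varepsilon$ in the grid with $\Psi_T(w)\leq\varepsilon\leq2\Psi_T(w)$. Let
$P'\in\mathcal N$ be given by Proposition~\ref{prop:net}. By
\eqref{eq:envelope}, $\PP(m(X_0,X_1)>T)\leq w(R)\leq\varepsilon$. Hence
Proposition~\ref{prop:restart} applies with $\eta=100\Lambda\varepsilon$, a
constant $G$ equal to $|\Yset|$ or $B$, and $b=1+\log G$. Since
$\varepsilon T\geq1$,
\[
\KL(p_T\|q_T)\leq\log\{2^\Lambda(\Lambda+1)\}+\log|\mathcal N|
+\KL(p_T\|q^{P'})\leq\varepsilon T\LT^C\;.
\]
This proves the upper bound. \qed

\subsection{Proof of Corollary~\ref{cor:renyi}}

By the Markov inequality, $\Pset_{\alpha,\kappa}\subset\Pset(w)$ with
$w(r)=1\wedge(\kappa/r)^{\alpha-1}$. Set
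$x_0\eqdef(T/\kappa^2)^{1/(3-\alpha)}\geq1$. The function of $r$ in
\eqref{eq:Psi} increases on $[1,\kappa]$, is proportional to a power of $r$ on
$[\kappa,\kappa x_0]$, and decreases afterwards. Its values at $\kappa$ and
$\kappa x_0$ are $(\kappa^2/T)^\gamma$ and $x_0^{1-\alpha}$. Thus
\begin{equation}\label{eq:power}
\Psi_T(w)=(\kappa^2/T)^{\gamma_\alpha}\;,
\end{equation}
which gives the upper bound.

Any model in $\mathcal Q_{r,v}$ satisfies
$\EE[m(X_0,X_1)^{\alpha-1}]\leq2^{\alpha-1}+vr^{\alpha-1}$. Let $x\geq1$,
$r=\kappa x$ and $v=(1-2^{1-\alpha})x^{1-\alpha}$. Since $\kappa\geq4$, this
bound is at most $\kappa^{\alpha-1}$, so that
$\mathcal Q_{r,v}\subset\Pset_{\alpha,\kappa}$. The lower bound follows from
Proposition~\ref{prop:lower}, applied with $x=1$ and with $x=x_0$. \qed

\subsection{Proof of Theorem~\ref{th:analytic}}

Let $T=2^\Lambda$ be large, and let $f_x$ be the Lebesgue density of $Y_1$
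given $X_1=x$. With $y_T\eqdef B\log(BT^2)$, we have
$\PP(|Y_1|>y_T)\leq T^{-2}$. Divide $[-y_T,y_T]$ into $O(\Lambda)$ intervals of
length at most $1/B$. By the Cauchy inequalities, on each interval the Taylor
polynomial of $f_x$ at the midpoint, of degree
$3\Lambda+\lceil\log_2B\rceil$, is within $T^{-3}$ of $f_x$. Let $\hat f_x$ be
this piecewise polynomial plus $2T^{-3}$ on $[-y_T,y_T]$, and $0$ elsewhere.
Then $f_x^\circ\eqdef\hat f_x/\int\hat f_x$ is a probability density, and
\[
\int\|f_x-f^\circ_x\|_1\,\pi(\rmd x)\leq2\int\|f_x-\hat f_x\|_1\,\pi(\rmd x)
\leq12y_TT^{-3}+2T^{-2}\leq1/T\;.
\]
Let $P^\circ$ be the model with the same hidden chain as $P$ and the emissions
$f^\circ_x$. Then $\hel^2(p_n,p_n^\circ)\leq\|p_n-p^\circ_n\|_1\leq n/T$.

The emission densities of $P^\circ$ lie in a space which depends only on $B$
and $\Lambda$, of dimension $O(\Lambda^2)$. Hence $P^\circ$ satisfies
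S\ref{S:exp} with only the resolution $0$, with $d=0$, $A=\beta=1$ and
$D\leq\Lambda^3$. Define $q$ by \eqref{eq:predictor}, with the corresponding
nets. Choose $\varepsilon$ as in the proof of Theorem~\ref{th:main}, and let
$P'\in\mathcal N$ be associated with $P^\circ$. By the triangle inequality,
$\hel^2(p_n,p'_n)\leq121\Lambda n\varepsilon$. Proposition~\ref{prop:restart}
applies to $P$ with $\eta=121\Lambda\varepsilon$, $G(y)=2B\rme^{|y|}$ and
$b=\log(2B)+B\log(B^2T)$. The proof ends as that of Theorem~\ref{th:main}.
\qed

\section{Applications}\label{sec:appli}

The bounds of this section are upper bounds. They are achieved without knowing
the form of the model.

\subsection{Linear Gaussian model}

Let $\{X_t\}$ be a stationary Gaussian autoregression of order one, with
coefficient $\phi\in(-1,1)$. Its density $m$ is unbounded when $\phi\neq0$.
Let $U$ and $V$ be the standardized sum and difference of $X_0$ and $X_1$,
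which are independent standard Gaussian variables. A direct computation gives
\[
\log m(X_0,X_1)=-\tfrac12\log(1-\phi^2)+\tfrac\phi2(U^2-V^2)\;.
\]
Since $\PP(U^2/2>t)\leq\rme^{-t}$ for $t\geq0$, the chain has the profile
$w(r)=1\wedge2/(r\sqrt{1-\phi^2})$. For any emission densities which satisfy
H\ref{H:analytic}, Theorem~\ref{th:analytic} yields
\begin{equation}\label{eq:AR}
\Loss_T(P,q)\leq\frac{4\,\LT^C}{(1-\phi^2)\,T}\;.
\end{equation}
This covers $Y_t=X_t+\sigma V_t$, where the $V_t$ are independent standard
Gaussian variables. It also covers $Y_t=F(X_t)+\sigma V_t$ for an unknown
measurable $F$ such that $F(X_0)$ has an exponential moment. The constants
depend only on $B$. As long as H\ref{H:analytic} holds with a fixed $B$, the
loss vanishes even if $1-\phi^2$ is as small as $T^{-u}$ for some $u<1$.

\subsection{Finite and countable state-space HMM}

Assume H\ref{H:emis} or H\ref{H:analytic}. On a countable state-space,
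$m(x,x')\leq1/\pi(x')$, so that
\[
\PP(m(X_0,X_1)>r)\leq\sum_x\pi(x)\wedge r^{-1}\;.
\]
With $K$ states, the loss is at most $(K^2/T)^\gamma\,T^{o(1)}$. For a finite
alphabet, this is the rate of \cite{hjw}, with a larger lower order factor. If
$\Xset=\{1,2,\dots\}$ and $\pi(x)\leq Cx^{-s}$ for some $s>1$, the sum is
$O(r^{-1+1/s})$. By \eqref{eq:power} with $\alpha=2-1/s$, the loss is at most
\[
T^{-\min\{\gamma,(s-1)/(s+1)\}+o(1)}\;,
\]
whatever the transition matrix.

\subsection{Stochastic volatility model}

Let $Y_t=\sigma\rme^{X_t/2}V_t$, with $\{X_t\}$ and $\{V_t\}$ as in the linear
Gaussian model. Then $\log Y_t^2=\log\sigma^2+X_t+\log V_t^2$. The density
$(2\pi)^{-1/2}\exp(y/2-\rme^y/2)$ of $\log V_t^2$ is holomorphic and bounded
on $\{|\mathrm{Im}\,y|<1\}$, and $\log Y_1^2$ has an exponential moment. Hence
$\{\log Y_t^2\}$ satisfies H\ref{H:analytic}. The signs of the $Y_t$ are
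independent, uniform and independent of this process, so they are predicted
without loss. Therefore \eqref{eq:AR} also holds for the stochastic volatility
model.

\end{document}
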